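# Fault-Tolerant Bilateral Boundary Control of One-Dimensional Reaction-Diffusion PDEs using Linear Controllers of Least Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the two actuators of a bilaterally controlled reaction-diffusion equation can back each other up. One time-invariant controller, never informed of a fault, must be exponentially stabilizing with both actuators working and with either one stuck at zero. We consider a scalar 1-D equation with Dirichlet actuation and $N\ge2$ nonnegative eigenvalues, and feedthrough terms that are continuous in $L^2$. The least order of a linear state-feedback controller solving the problem is exactly $N-1$, and every finite-dimensional linear solution has at least $N-1$ real unstable poles. The obstruction extends to nonlinear feedback. Two independent finite-dimensional controllers, continuous and homogeneous of degree one, that each stabilize the plant from their own end never stabilize it together. Homogeneity cannot be dropped, since a static Lipschitz law solves the problem for every $N$. We also find exactly what the bilateral backstepping law does after a failure.

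## I. Introduction

Backstepping gives explicit boundary feedback laws for unstable parabolic equations [2]. Vazquez and Krstic [1] extended it to actuation at both ends of an interval, using a kernel defined on an hourglass-shaped domain. Bilateral designs now exist for general hyperbolic systems [3], for arbitrary folding points [4], and for coupled parabolic systems [5]. One motivation given in [1], and again in [5], is fault tolerance: when an actuator is lost, a supervisor can detect the loss and change to a unilateral law.

This paper asks what happens without the supervisor. Each actuator alone can produce any decay rate, so one might expect some pair of gain kernels to work both separately and together. No such pair exists once the plant has two unstable modes. With $N\geq2$ unstable modes, a linear controller needs $N-1$ unstable states of its own, and we construct one that has no other states. The cause is Sturm's oscillation theorem, by which the two actuators act on successive modes alternately with equal and with opposite signs.

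The closest earlier work concerns reliable stabilization of finite-dimensional plants. Two controllers acting through the *same* inputs can back each other up whenever the plant is strongly stabilizable [6]. Factorization methods give parametrizations of failure-tolerant controllers [7] and existence conditions for decentralized ones [8]. Our linear lower bound is a parity argument in the tradition of [9], and its qualitative consequence for two independent linear controllers is a PDE counterpart of the conditions in [8]. To our knowledge, the exact order, the design attaining it, and the nonlinear obstruction are new.

Nonsmooth feedback is known to help in simultaneous stabilization. In [10] this is shown for certain planar pairs of systems, and for general pairs without asymptotic convergence. Our nonlinear law handles three configurations at any exponential rate. It combines high-gain sliding motion [11] with the device of intercepting all orbits by small transversal discs, as in [12]. We consider only time-invariant controllers, since time-periodic ones are known to escape parity obstructions [13].

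Section II states the problem and analyzes the law of [1] after a failure. Section III determines the least order of a linear controller. Section IV proves the nonlinear obstruction, and Section V constructs the Lipschitz law. Section VI gives an explicit controller, Section VII compares the designs, and Section VIII concludes.

## II. Reaction-Diffusion PDEs with a Failing Actuator

Consider, for $x\in[-L,L]$, the plant

$$u_t=\epsilon u_{xx}+\lambda(x)u,\qquad u(t,L)=v_1(t),\quad u(t,-L)=v_2(t), \tag{1}$$

with $\epsilon>0$ and $\lambda\in C^1[-L,L]$. All quantities are real, and $\|\cdot\|$ is the $L^2$ norm. The controller issues commands $U_1,U_2$, and the plant receives $v_i=\theta_iU_i$. The three *configurations* are $\theta=(1,1)$, $(1,0)$ and $(0,1)$.

Let $z$ be the controller state, if any, and fix $\omega\ge0$. A closed loop is *$\omega$-stable* if, for some $C$ and some $\omega'>\omega$, all its solutions satisfy

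$$\|u(t)\|+|z(t)|\le Ce^{-\omega't}\big(\|u(0)\|+|z(0)|\big). \tag{2}$$

A controller is *$\omega$-tolerant* if all three configurations are $\omega$-stable. A permanent failure at an unknown time then only replaces $C$ by $C^2$.

Let $\mu_1>\mu_2>\cdots$ be the Dirichlet eigenvalues of $\epsilon\partial_x^2+\lambda$, and define

$$N=\#\{j:\mu_j\ge-\omega\}.$$

### A. Spectral preliminaries

For real $s$, let $E_s$ be the plane of solutions of $\epsilon\phi''+\lambda\phi=s\phi$. Define $\phi_0,\phi_1,\phi_2\in E_s$ by

$$(\phi_0,\phi_0')(-L)=(1,0),\qquad(\phi_1,\phi_1')(-L)=(0,1),\qquad(\phi_2,\phi_2')(L)=(0,-1).$$

They depend continuously on $s$ in $C^1[-L,L]$. Since the Wronskian is constant, $\phi_1(L)=\phi_2(-L)=:d(s)$.

By Sturm–Liouville theory [14], the zeros of $d$ are the $\mu_j$ and they are simple. Moreover $d>0$ on $(\mu_1,\infty)$, and the $j$-th eigenfunction has $j-1$ interior zeros. Hence

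$$\operatorname{sgn}d=(-1)^j\ \text{ on }(\mu_{j+1},\mu_j),\qquad \phi_2=\rho_j\phi_1\ \text{ at }s=\mu_j,\qquad\operatorname{sgn}\rho_j=(-1)^{j-1}. \tag{3}$$

For $s>\max\lambda$ and $\phi\in E_s$, the maximum principle gives

$$|\phi(x)|\le|\phi(L)|e^{-m(L-x)}+|\phi(-L)|e^{-m(L+x)},\qquad m=\sqrt{(s-\max\lambda)/\epsilon}.$$

Write $|\phi|_\partial=|\phi(L)|+|\phi(-L)|$. Integrating this bound, and interpolating between $\phi$ and $\phi''$, we get for large $s$

$$\|\phi\|\le Cs^{-1/4}|\phi|_\partial,\qquad\|\phi\|_{C^1}\le Cs^{1/2}|\phi|_\partial. \tag{4}$$

Define the modal coordinates $X_j=\epsilon^{-1}\int_{-L}^Lu\,\phi_2(\cdot,\mu_j)\,dx$. Integrating by parts, $\dot X_j=\mu_jX_j+v_1+\rho_jv_2$. Solutions of (1) are understood in this modal sense, which includes classical solutions. The vector $X$ of the first $n$ coordinates obeys

$$\dot X=AX+b_1v_1+b_2v_2, \tag{5}$$

with $A=\operatorname{diag}(\mu_j)$, $b_1=(1,\dots,1)^T$ and $b_2=(\rho_1,\dots,\rho_n)^T$. Both pairs $(A,b_i)$ are controllable. For $n\ge2$, the vectors $b_1,b_2$ are linearly independent.

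The normalized eigenfunctions have boundary derivatives $O(j)$, and $-\mu_j$ grows like $j^2$. Therefore the projection $u_{>n}$ of $u$ on the remaining modes satisfies, for each $n\geq0$,

$$\|u_{>n}(t)\|\le e^{\mu_{n+1}t}\|u(0)\|+C\int_0^t\big(1+(t-t')^{-3/4}\big)e^{\mu_{n+1}(t-t')}|v(t')|\,dt'. \tag{6}$$

Consequently, suppose that $n\ge N$ and that a globally Lipschitz controller uses only $X$. If it makes $X$, $z$ and $v$ decay at a rate greater than $\omega$, then the PDE loop is $\omega$-stable.

### B. The backstepping law after a failure

We recall the design of [1], allowing a damping $\kappa\ge0$ in the target system $w_t=\epsilon w_{xx}-\kappa w$. The kernel solves

$$\epsilon(K_{xx}-K_{\xi\xi})=(\lambda(\xi)+\kappa)K,\qquad K(x,x)=-\int_0^x\frac{\lambda(\xi)+\kappa}{2\epsilon}\,d\xi,\qquad K(x,-x)=0 \tag{7}$$

in the hourglass $|\xi|\le|x|\le L$. Since $\lambda\in C^1$, it is $C^2$ on each half. The control laws are

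$$U_1=\int_{-L}^LK(L,\xi)u\,d\xi,\qquad U_2=-\int_{-L}^LK(-L,\xi)u\,d\xi. \tag{8}$$

Each actuator turns out to remove the reaction from its own half of the domain, and nowhere else.

**Proposition 1.** *In configuration $(1,0)$, a bounded invertible transformation of $L^2$ maps the loop (1), (8) to*

$$w_t=\epsilon w_{xx}+q(x)w,\quad w(t,\pm L)=0,\qquad q(x)=\begin{cases}\lambda(x),&x<0,\\-\kappa,&x>0.\end{cases} \tag{9}$$

*In configuration $(0,1)$ the same holds with $q=-\kappa$ for $x<0$ and $q=\lambda$ for $x>0$.*

*Proof.* Use only half of the hourglass. Set $Vu=u$ for $x\le0$, and $Vu=u-I$ for $x>0$, where $I(x)=\int_{-x}^xK(x,\xi)u(\xi)\,d\xi$. Recovering $u$ on $(0,L)$ from $Vu$ is a Volterra equation of the second kind, so $V$ is boundedly invertible on $L^2$.

The map $u\mapsto I$ gains one derivative, and $I(0)=I'(0)=0$ for $u\in H^1$. Hence $V$ is also a bijection of $H^2$. For every $u\in H^2$, two integrations by parts and (7) give

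$$\epsilon(Vu)''+q\,Vu=V(\epsilon u''+\lambda u)$$

on $(0,L)$. On $(-L,0)$ this identity is trivial. Finally, the conditions $u(L)=U_1$ and $u(-L)=0$ say exactly that $Vu$ vanishes at $\pm L$. The other configuration follows by reflection. ∎

So (8) does not survive a failure when the reaction is strong. We show next that no other choice of gain kernels does.

## III. Linear Controllers

A *linear controller of order $r\ge0$* is a system

$$\dot z=Fz+Gu,\qquad U_i=H_iz+D_iu,\qquad z\in\mathbb R^r, \tag{10}$$

where the functionals $D_i$ are bounded on $L^2$ and $G$ is bounded on $C^1[-L,L]$. Its *poles* are the eigenvalues of $F$. The controller state may thus be driven by point values, by fluxes, and even by the boundary values actually applied.

**Theorem 1.** *The least order of an $\omega$-tolerant linear controller is $\max(N-1,0)$. More precisely:*

*(a) If $N\ge2$, every $\omega$-tolerant controller (10) has at least $N-1$ distinct real poles greater than $\mu_N$.*

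*(b) There is a controller of order $\max(N-1,0)$, using only $X_1,\dots,X_N$, whose loop is $\omega$-stable for every constant $\theta\in[0,1]^2$ with $\max(\theta_1,\theta_2)=1$.*

In particular, a static linear $\omega$-tolerant law exists if and only if $\mu_2<-\omega$. For $\omega=0$, the poles in (a) are strictly positive.

### A. Lower bound

A real number $s$ is an *eigenvalue* of configuration $\theta$ if the loop has a nonzero solution $e^{st}(\phi,\zeta)$. This means that $\phi\in E_s$ and

$$\phi(L)-\theta_1(H_1\zeta+D_1\phi)=0,\qquad\phi(-L)-\theta_2(H_2\zeta+D_2\phi)=0,\qquad(s-F)\zeta-G\phi=0.$$

Write $\phi=a_1\phi_1+a_0\phi_0$, and let $\Delta_\theta(s)$ be the determinant of this system in $(a_1,a_0,\zeta)$. It is continuous, and it vanishes exactly at the eigenvalues. Let $c(s)=\det(s-F)$, with $c=1$ if $r=0$.

**Lemma 1.** *Let $N\ge2$. Suppose that configurations $(1,0)$ and $(0,1)$ have no eigenvalue in $[\mu_N,\infty)$. Then $c\,\Delta_{11}$ has at least $N-1$ distinct zeros in $(\mu_N,\infty)$.*

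*Proof.* Define the continuous functions

$$n_{ij}(s)=\big(c(s)D_i+H_i\operatorname{adj}(s-F)\,G\big)\phi_j,\qquad i,j=1,2.$$

Since $\phi_2=\phi_2'(-L)\phi_1+d\,\phi_0$, replacing $\phi_0$ by $\phi_2$ multiplies the determinant by $d$. Eliminating $\zeta$ then gives

$$c\,d\,\Delta_\theta=\det\begin{pmatrix}cd-\theta_1n_{11}&-\theta_1n_{12}\\-\theta_2n_{21}&cd-\theta_2n_{22}\end{pmatrix}.$$

Thus, first where $cd\ne0$ and then everywhere by continuity,

$$\Delta_{10}=cd-n_{11},\qquad\Delta_{01}=cd-n_{22},\qquad c\,d\,\Delta_{11}=\Delta_{10}\Delta_{01}-n_{12}n_{21}. \tag{11}$$

By (4), $n_{ij}/(cd)\to0$ as $s\to+\infty$. So $c$ and the three functions $\Delta_\theta$ are positive for large $s$. By hypothesis, $\Delta_{10}$ and $\Delta_{01}$ are then positive on all of $[\mu_N,\infty)$.

At $s=\mu_j$, with $j\le N$, equations (3) and (11) give

$$n_{12}(\mu_j)=\rho_jn_{11}(\mu_j)=-\rho_j\Delta_{10}(\mu_j).$$

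These values alternate in sign. Hence $n_{12}$ has a zero $t_j\in(\mu_{j+1},\mu_j)$ for each $j=1,\dots,N-1$. At $t_j$, the last identity in (11) reads $c\,d\,\Delta_{11}=\Delta_{10}\Delta_{01}>0$. By (3), $c\,\Delta_{11}$ has sign $(-1)^j$ at $t_j$.

With $t_0=+\infty$, the function $c\,\Delta_{11}$ therefore vanishes in each of the $N-1$ intervals $(t_j,t_{j-1})$. ∎

For an $\omega$-tolerant controller, no configuration has an eigenvalue in $[\mu_N,\infty)$. All the zeros in Lemma 1 then belong to $c$, which proves Theorem 1(a).

### B. A controller of order $N-1$

If $N=0$, take $U=0$. Otherwise fix $\alpha>\omega$, so that $-\alpha<\mu_N$, and use (5) with $n=N$. The rows $k_1,k_2$ with entries

$$k_{1j}=-\frac{(\mu_j+\alpha)^N}{\prod_{l\le N,\,l\ne j}(\mu_j-\mu_l)},\qquad k_{2j}=\frac{k_{1j}}{\rho_j} \tag{12}$$

give each matrix $A+b_ik_i$ the characteristic polynomial $(s+\alpha)^N$.

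If $N=1$, the static law $U_i=k_iX$ gives the eigenvalue $\mu_1-(\theta_1+\theta_2)(\mu_1+\alpha)\le-\alpha$, and we are done. From now on let $N\ge2$, and put

$$A_*=A+b_1k_1+b_2k_2.$$

The lower bound itself locates the spectrum of $A_*$. Consider the PDE under the static law $U_i=k_iX$, and an eigenfunction with eigenvalue $s\ge\mu_N$. Its modal vector $X$ is nonzero, since otherwise it would be one of the first $N$ Dirichlet eigenfunctions and also orthogonal to them. So $s$ is an eigenvalue of $A+\theta_1b_1k_1+\theta_2b_2k_2$.

Lemma 1 therefore applies with $c=1$, and $A_*$ has distinct real eigenvalues $\nu_1,\dots,\nu_{N-1}>\mu_N>-\alpha$. Since

$$\operatorname{tr}A_*=-2N\alpha-\operatorname{tr}A<-N\alpha,$$

the remaining eigenvalue is a real number $-\gamma<-\alpha$.

Let the rows of $P$ be left eigenvectors of $A_*$ for the $\nu_j$. Put $F=\operatorname{diag}(\nu_j)$ and $g_i=Pb_i$, so that $PA_*=FP$. No entry of $g_1$ vanishes. Indeed, the corresponding row of $P$ would be a left eigenvector of $A+b_2k_2$ with eigenvalue $\nu_j\ne-\alpha$. The same holds for $g_2$. Hence there are rows $h_i$ such that $F+g_ih_i$ has characteristic polynomial $(s+\alpha)^{N-1}$.

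Choose a row $\ell$ with $\ell b_1=1$ and $\ell b_2=0$. The controller, with state $z\in\mathbb R^{N-1}$, is

$$\begin{aligned}z_1&=z+g_1\ell X,&z_2&=PX-z_1,\\\dot z&=Fz_1-g_1(k_1+\ell A)X,\qquad&U_i&=k_iX+h_iz_i.\end{aligned} \tag{13}$$

It splits $PX$, the component that the two unilateral laws jointly fail to stabilize, into two parts that each respond to one actuator only. Indeed, (5) gives

$$\ell\dot X=\ell AX+v_1,\qquad P\dot X=FPX+\sum_ig_i(v_i-k_iX),$$

so that, whatever inputs are applied,

$$\dot z_i=Fz_i+g_i(v_i-k_iX),\qquad i=1,2. \tag{14}$$

If only actuator $i$ works, use the coordinates $(X,z_i)$. By (14),

$$\dot z_i=(F+g_ih_i)z_i,\qquad\dot X=(A+b_ik_i)X+b_ih_iz_i.$$

The characteristic polynomial is $(s+\alpha)^{2N-1}$.

If both work, use the coordinates $(z_1,z_2,pX)$, where $p$ is a left eigenvector of $A_*$ for $-\gamma$. Both $z_i$ obey the autonomous equations above, and $p\dot X=-\gamma pX+\sum_ipb_ih_iz_i$. The characteristic polynomial is $(s+\alpha)^{2N-2}(s+\gamma)$.

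Each $\theta_i$ multiplies a term of rank at most one in the closed-loop matrix, so the characteristic polynomial is affine in each $\theta_i$. For $\theta=(1,a)$ or $(a,1)$, with $0\le a\le1$, it therefore equals

$$(s+\alpha)^{2N-2}\big(s+(1-a)\alpha+a\gamma\big).$$

All its roots are at most $-\alpha$. Together with (6), this proves Theorem 1(b). ∎

## IV. Independent Nonlinear Controllers

The controller (13) shares its state between the two ends. A natural alternative is to give each end its own controller,

$$\dot z_i=f_i(z_i,u),\qquad U_i=k_i(z_i,u),\qquad z_i\in\mathbb R^{r_i},\quad r_i\ge0, \tag{15}$$

and to disregard the state of a controller whose actuator has failed. There are then three loops: controller 1 alone with $v_2=0$, controller 2 alone with $v_1=0$, and both together.

We call (15) *homogeneous* if $f_i$ is continuous on $\mathbb R^{r_i}\times C^1$, $k_i$ is continuous on $\mathbb R^{r_i}\times L^2$, and both are positively homogeneous of degree one in $(z_i,u)$. Linear controllers are included. So are laws formed from linear ones by finitely many maxima and minima.

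**Theorem 2.** *For any two homogeneous controllers (15), one of the three loops has a nonzero solution of the form $e^{st}$ times a constant state, with $s$ real and $s\ge\mu_2$. In particular, if $N\ge2$, the three loops cannot all be $\omega$-stable.*

We use the Leray–Schauder continuation theorem [15] in the following form. Let $\Phi:[s_0,s_1]\times\mathbb R^m\to\mathbb R^m$ be continuous with bounded zero set, and let $\Phi(s_1,\cdot)$ have nonzero degree on large balls. Then the zero set has a compact connected subset meeting both $s=s_0$ and $s=s_1$.

*Proof.* Suppose that neither controller alone produces such a solution. We find one for the joint loop.

*Step 1: a branch for each controller.* For $\phi=\phi_0+a\phi_1\in E_s$, which has $\phi(-L)=1$, consider the equations

$$\phi(L)=k_1(\zeta,\phi),\qquad s\zeta=f_1(\zeta,\phi) \tag{16}$$

in the unknowns $(a,\zeta)\in\mathbb R^{1+r_1}$. Continuity and homogeneity give

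$$|k_1|\le C(|\zeta|+\|\phi\|),\qquad|f_1|\le C(|\zeta|+\|\phi\|_{C^1}).$$

Take $s=S>\mu_1$ large, and multiply both right-hand sides of (16) by a parameter in $[0,1]$. By (4), every solution satisfies $|\zeta|\le CS^{-1/2}|\phi|_\partial$ and $|\phi(L)|\le CS^{-1/4}|\phi|_\partial$. So the solutions are uniformly bounded and have $|\phi(L)|\le1/2$. At parameter zero the system is affine and invertible, because $d(S)>0$. Hence the degree of (16) at $s=S$ is nonzero.

The solutions of (16) with $s\in[\mu_2,S]$ also form a bounded set. Otherwise, divide by $|(a,\zeta)|$ and pass to a limit. By homogeneity, this gives a nonzero solution of (16) with $\phi(-L)=0$, that is, an excluded solution for controller 1 alone.

Thus there is a compact connected set $\mathcal C_1$ of solutions $(s,\phi,\zeta)$ of (16) joining $s=\mu_2$ to $s=S$. On it $\phi(-L)=1$, and $|\phi(L)|\le1/2$ when $s=S$.

Take $S$ large enough for both controllers. The same argument gives a set $\mathcal C_2$ of solutions of $\phi(-L)=k_2(\zeta,\phi)$, $s\zeta=f_2(\zeta,\phi)$, this time normalized by $\phi(L)=-1$. On it $|\phi(-L)|\le1/2$ when $s=S$.

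*Step 2: angles.* For nonzero $\phi\in E_s$, let $\vartheta$ be the polar angle of $J\phi=(\phi'(-L),\phi(-L))$. By (3), the vector $J\phi_2=(\phi_2'(-L),d)$ has a continuous angle $\psi(s)$ with

$$\psi(S)\in(0,\pi),\qquad\psi(\mu_1)=0,\qquad\psi(\mu_2)=-\pi.$$

Constancy of the Wronskian of $\phi$ and $\phi_2$ gives

$$\phi(L)=d\,\phi'(-L)-\phi_2'(-L)\phi(-L)=|J\phi|\,|J\phi_2|\sin(\psi-\vartheta). \tag{17}$$

We can therefore choose $\vartheta$ continuously in $(0,\pi)$ on $\mathcal C_1$, and in $(\psi(s),\psi(s)+\pi)$ on $\mathcal C_2$. Let $\Gamma_1,\Gamma_2$ be the resulting compact connected sets of pairs $(s,\vartheta)$ in the strip $[\mu_2,S]\times\mathbb R$.

*Step 3: the branches cross.* On the edge $s=\mu_2$, all points of $\Gamma_2$ have $\vartheta<0$. They lie below all points of $\Gamma_1$ on that edge.

At $s=S$, the linear map $J\phi\mapsto(\phi(L),\phi(-L))$ has determinant $d(S)>0$, by (17). It induces an increasing map of angles, which sends $0,\psi,\pi,\psi+\pi$ to $0,\pi/2,\pi,3\pi/2$. By the bounds in Step 1, the image angles are less than $3\pi/4$ on $\Gamma_1$ and greater than $3\pi/4$ on $\Gamma_2$. So on this edge $\Gamma_2$ lies above $\Gamma_1$.

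If $\Gamma_1$ and $\Gamma_2$ were disjoint, small neighborhoods of them would contain disjoint arcs crossing the strip with their endpoints in reversed order. This is impossible. At a common point, the two functions $\phi$ are positive multiples of each other. After rescaling one of the two solutions, we obtain $\phi\ne0$ and $\zeta_1,\zeta_2$ such that $e^{st}(\phi,\zeta_1,\zeta_2)$ solves the joint loop. ∎

**Corollary 1.** *Let $N\ge2$, and let $k:L^2\to\mathbb R^2$ be Lipschitz with $k(0)=0$. If $k^0(u)=\lim_{r\downarrow0}k(ru)/r$ exists for every $u$, then the static law $U=k(u)$ is not $\omega$-tolerant.*

*Proof.* The law $k^0$ is Lipschitz and homogeneous. By Theorem 2, in some configuration it has a solution $u^0=e^{st}\phi\ne0$ with $s\ge\mu_2\ge-\omega$.

In that configuration, let $ru^r$ be the solution for $k$ that starts at $r\phi$. The inputs of $u^r$ and $u^0$ differ by at most $C\|u^r-u^0\|+o(1)$ as $r\downarrow0$, uniformly on bounded time intervals. By (6) with $n=0$ and the singular Gronwall inequality [16, Lemma 7.1.1], $u^r(t)\to u^0(t)$ for every $t$. If $k$ were $\omega$-tolerant, then $u^0$ would satisfy (2), which it does not. ∎

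## V. A Static Lipschitz Control Law

The limit hypothesis in Corollary 1 cannot be removed. The obstruction disappears if invariance under all positive scalings is weakened to invariance under doubling.

**Theorem 3.** *For every $\omega\ge0$ there is a static, globally Lipschitz, $\omega$-tolerant law of the form*

$$U_1=-M\sigma X,\qquad U_2=\chi(X)\,kX. \tag{18}$$

*Here $X$ consists of the first $n=\max(N,4)$ modal coordinates, $\sigma$ and $k$ are rows, $M>0$, and $\chi$ takes values in $[0,1]$ and satisfies $\chi(2X)=\chi(X)$.*

When actuator 1 works, it holds the state near the hyperplane $\sigma X=0$, where actuator 2 is mostly switched off. When it fails, the state could stick to this hyperplane. We prevent this by placing thin gates in the hyperplane, at which actuator 2 stays on.

### A. Linear ingredients

Fix $\omega_1>\omega$. Choose $k$ so that $A_2=A+b_2k$ has its spectrum in $\operatorname{Re}s<-\omega_1$. For a row $\sigma$ with $\sigma b_1=1$ and $\beta:=\sigma b_2\ne0$, define

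$$\Sigma=\ker\sigma,\qquad\Pi=I-b_1\sigma,\qquad b=\Pi b_2=b_2-\beta b_1,$$

$$A_1=\Pi A|_\Sigma,\qquad A_0=(I-b_2\sigma/\beta)A|_\Sigma.$$

The maps $A_1$ and $A_0$ describe the motion in $\Sigma$ enforced by actuator 1 and by actuator 2, respectively. Their characteristic polynomials are $\sigma\operatorname{adj}(s-A)b_1$ and $\sigma\operatorname{adj}(s-A)b_2/\beta$.

By controllability, the first can be any monic polynomial of degree $n-1$. Place its roots in $\operatorname{Re}s<-\omega_1$. Since $b_2$ and $\operatorname{adj}(A)b_2$ are nonzero, a small perturbation of $\sigma$ ensures in addition that $\beta\ne0$ and that $A_0$ is invertible.

Finally, fix $T$ so large that, in operator norm,

$$\|\Pi\|\,\|e^{A_1T}\|<\eta,\qquad\|e^{A_2T}\|<\eta,\qquad\eta:=e^{-\omega_1T}. \tag{19}$$

By iteration and (6), it suffices to obtain $|X(T)|\le\eta|X(0)|$ in each configuration.

### B. Gates

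Let $Y$ be $\mathbb R^n$ or $\Sigma$. Call a set $Z\subset Y\setminus\{0\}$ *admissible* if it is closed in $Y\setminus\{0\}$ and $2Z=Z$. Write

$$Z^h=\{y\in Y:\operatorname{dist}(y,Z)<h|y|\}.$$

Given linear maps $R,Q$ of $Y$ and any set $Z$, a *$Z$-path of $(R,Q)$* is a nonzero solution on $[0,T]$ of

$$\dot y=Ry+a(t)Qy,$$

where $a$ is measurable, $0\le a\le1$, and $a(t)=0$ for almost every $t$ with $y(t)\notin Z$. Such a solution never vanishes.

**Lemma 2.** *Let $Z$ be admissible, and suppose that all $Z$-paths satisfy $|y(T)|<\eta'|y(0)|$. Then so do all $Z^h$-paths, for some $h>0$.*

*Proof.* Otherwise there are $Z^{1/m}$-paths $y_m$ violating the inequality. After multiplying by powers of two, $1\le|y_m(0)|\le2$. Along a subsequence, $y_m\to y$ uniformly and $a_m\to a$ weakly-$*$, and $(y,a)$ solves the equation.

If $y(t)\notin Z$, then $y_m(t)\notin Z^{1/m}$ for large $m$. Hence $a=0$ at almost all such times. So $y$ is a $Z$-path violating the inequality, a contradiction. ∎

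**Lemma 3.** *For every $\tau>0$ there is an admissible set $\mathcal G\subset\Sigma\setminus\{0\}$ with the following properties.*

*(i) Every arc $\{e^{A_0t}y:0\le t\le\tau\}$, with $y\in\Sigma\setminus\{0\}$, meets $\mathcal G$.*

*(ii) Every $\mathcal G$-path of $(A_1,bk)$ solves $\dot y=A_1y$.*

*Proof.* Let $W=\{y\in\Sigma:Ay\in\operatorname{span}(b_1,b_2)\}$. Since $\operatorname{span}(b_1,b_2)\cap\Sigma=\mathbb Rb$, for $y\in\Sigma$ we have

$$y\in W\iff A_0y\in\mathbb Rb\iff A_1y\in\mathbb Rb.$$

In particular, $W$ is a line.

This line is not invariant under $A_0$. If it were, then $W=\mathbb Rb$, so $Ab=c_1b_1+c_2b_2$ for some scalars $c_1,c_2$. In components, $\beta\mu_j+c_1=(\mu_j-c_2)\rho_j$. The third divided difference of the quadratic $(s-c_2)(\beta s+c_1)$ vanishes, which gives

$$\sum_{j=1}^4\frac{(\mu_j-c_2)^2\rho_j}{\prod_{l\le4,\,l\ne j}(\mu_j-\mu_l)}=0.$$

By (3), every term is nonnegative and at least three are positive, a contradiction.

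Hence for each $y\ne0$ there is $t_0\in(0,\tau)$ with $p=e^{A_0t_0}y\notin W$. The segment $\{(A_1+a\,bk)p:0\le a\le1\}$ then misses the origin, so some linear functional $\ell$ on $\Sigma$ is positive on it. Perturbing $\ell$, we may also assume that $\ell A_0p\ne0$.

Let $B$ be a closed ball centered at $p$ in the affine hyperplane $\{\ell=\ell p\}$ of $\Sigma$. Take it so small that

$$\ell(A_1+a\,bk)y'>0\qquad\text{for all }y'\in B,\ a\in[0,1]. \tag{20}$$

In particular $0\notin B$. By the implicit function theorem, the $A_0$-orbit of every point near $y$ meets $B$ at a time in $(0,\tau)$.

Finitely many such neighborhoods cover the shell $\{y\in\Sigma:1\le|y|\le2\}$. Let $\mathcal G$ be the union of the corresponding balls and of their multiples by $2^m$, $m\in\mathbb Z$. This union is locally finite away from the origin, so it is admissible. It satisfies (i) by construction.

For (ii), consider the set of times at which a path lies in one ball $2^mB$. On this set $\ell y$ is constant, so $\ell\dot y=0$ almost everywhere on it. By (20), the set has measure zero. There are countably many balls, so $a=0$ almost everywhere. ∎

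Let $\tau>0$ be small, as specified below. By (19) and Lemmas 2 and 3, there is a set $O=\mathcal G^h$, open in $\Sigma$, such that

$$\|\Pi\|\,|y(T)|<\eta|y(0)|\qquad\text{for all $O$-paths of }(A_1,bk). \tag{21}$$

Put $Z=\Sigma\setminus(O\cup\{0\})$. This set is admissible in $\mathbb R^n$ and disjoint from $\mathcal G$.

### C. Stability without actuator 1

Let $X$ be a $Z$-path of $(A_2,-b_2k)$. Set $r=\sigma X$ and $f=\sigma A_2X$, and let $E$ be the closed set of times at which $X\in Z$. Almost everywhere on $E$ we have $0=\dot r=f-a\beta kX$. Therefore, almost everywhere on $[0,T]$,

$$\dot X=A_2X-\mathbf 1_E\,b_2f/\beta,\qquad\dot r=(1-\mathbf 1_E)f. \tag{22}$$

Suppose that $t_1<t_2$ belong to $E$ and that $f$ has no zero in $[t_1,t_2]$. Since $r(t_1)=r(t_2)=0$, equation (22) shows that $E$ has full measure in $[t_1,t_2]$, and so contains it. On this interval $\dot X=A_0X$ and $X$ avoids $\mathcal G$. Lemma 3(i) gives $t_2-t_1<\tau$.

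We have $|f|+|\dot f|\le C|X(0)|$, with $C$ independent of $Z$ and $\tau$. Divide $[0,T]$ into $m$ equal intervals. On each one, either $f$ has a zero and $|f|\le CT|X(0)|/m$, or $E$ occupies measure at most $\tau$. Hence (22) gives

$$|X(T)-e^{A_2T}X(0)|\le C'\int_E|f|\,dt\le C''\Big(\frac1m+m\tau\Big)|X(0)|,$$

with $C''$ independent of $m$, $Z$ and $\tau$. Choose $m$ and then $\tau$ so that

$$C''(1/m+m\tau)<\eta-\|e^{A_2T}\|.$$

All $Z$-paths now satisfy $|X(T)|<\eta|X(0)|$. By Lemma 2, so do all $Z^{h'}$-paths, for some $h'>0$. Define

$$\chi(X)=\min\Big\{1,\frac{\operatorname{dist}(X,Z)}{h'|X|}\Big\},\qquad\chi(0)=0.$$

Then $\chi(2X)=\chi(X)$. Away from the origin, $\chi$ is locally Lipschitz with gradient $O(1/|X|)$, so (18) is globally Lipschitz.

In configuration $(0,1)$, every nonzero solution is a $Z^{h'}$-path of $(A_2,-b_2k)$, with $a=1-\chi(X)$. This settles that configuration.

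### D. Stability with actuator 1

Let $\theta_1=1$ and $\theta_2\in\{0,1\}$. Write $X=y+b_1r$, with $y=\Pi X$ and $r=\sigma X$. With $a=\theta_2\chi(X)$,

$$\dot y=(\Pi A+a\,bk)X,\qquad\dot r=-Mr+(\sigma A+a\beta k)X.$$

Suppose that for a sequence $M\to\infty$ there are nonzero solutions with $|X_M(T)|\ge\eta|X_M(0)|$. By invariance under doubling, we may assume that $1\le|X_M(0)|\le2$.

Gronwall's inequality bounds $|y_M|+|r_M|$ on $[0,T]$ independently of $M$. So the $y_M$ are uniformly Lipschitz, and $|r_M(t)|\le C(e^{-Mt}+1/M)$. Along a subsequence, $X_M(0)\to X^0\ne0$, $y_M\to y$ uniformly, and $a_M\to a$ weakly-$*$. Then $X_M(t)\to y(t)$ for $t>0$, and

$$\dot y=A_1y+a\,bky,\qquad y(0)=\Pi X^0,\qquad|y(T)|\ge\eta|X^0|.$$

In particular $y$ never vanishes, so continuity of $\chi$ gives $a=\theta_2\chi(y)$. Since $\chi=0$ on $Z$, the function $y$ is an $O$-path of $(A_1,bk)$. This contradicts (21).

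Both configurations therefore contract for large $M$, which completes the proof of Theorem 3. ∎

## VI. Explicit Control Laws

Take $\epsilon=1$, $L=\pi/2$, $\lambda=5$ and $\omega=0$. Then $\mu_j=5-j^2$, $\rho_j=(-1)^{j-1}$ and $N=2$, so no static linear law is tolerant. The modal coordinates are

$$X_1=\int_{-L}^Lu\cos x\,dx,\qquad X_2=\frac12\int_{-L}^Lu\sin2x\,dx.$$

With $\alpha=2$, formula (12) gives $k_1=(-12,3)$ and $k_2=(-12,-3)$. Each of these laws stabilizes the plant alone. Together they give $A_*=\operatorname{diag}(-20,7)$, which is more unstable than the open loop.

The controller (13) is

$$\dot z=7z+\tfrac{27}2X_1,\qquad U_1=-\tfrac{33}2X_1-\tfrac32X_2-9z,\qquad U_2=-\tfrac{33}2X_1+\tfrac32X_2-9z.$$

The characteristic polynomial of the $(X_1,X_2,z)$ system is $(s+2)^2(s+20)$ with both actuators, and $(s+2)^3$ with either one alone.

## VII. Comparison Between Fault-Tolerant Feedback Laws

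Let $\lambda>0$ be constant and $\omega=0$. In terms of the parameter $\delta=L\sqrt{\lambda/\epsilon}$ used in [1], we have $N=\lfloor2\delta/\pi\rfloor$.

The principal eigenvalue of (9) increases strictly with $\lambda$, and it vanishes exactly when there is a positive steady state. Matching logarithmic derivatives at $x=0$ shows that the backstepping law (8) is tolerant if and only if $\delta<\delta_\kappa$. Here $\delta_\kappa$ is the root in $(\pi/2,\pi)$ of

$$\delta\cot\delta=-L\sqrt{\kappa/\epsilon}\,\coth\big(L\sqrt{\kappa/\epsilon}\big),$$

with right-hand side $-1$ when $\kappa=0$. Thus $\delta_0\approx2.029$, and $\delta_\kappa$ increases to $\pi$ as $\kappa\to\infty$. Combining this with Theorems 1–3 gives the exact ranges below.

| Class of controllers | Contains a tolerant controller exactly when |
|---|---|
| Zero feedback | $\delta<\pi/2$ |
| Bilateral backstepping law of [1] | $\delta<\delta_0\approx2.029$ |
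| Bilateral backstepping with damping $\kappa\geq0$ | $\delta<\pi$ |
| Static linear laws | $\delta<\pi$ |
| Independent homogeneous pairs (15), of any order | $\delta<\pi$ |
| Linear controllers (10) of order at most $r$ | $\delta<(r+2)\pi/2$ |
| Static Lipschitz laws | always |

Damped backstepping therefore covers the whole range available to static linear feedback. Each controller state extends that range by exactly $\pi/2$.

In [1] the bilateral kernels are reported to be smaller than the unilateral one for $\delta$ above approximately 2. This is nearly the same range as the one in which that law does not survive an undetected failure.

## VIII. Concluding Remarks

For a 1-D reaction-diffusion equation with $N\ge2$ unstable modes, a second boundary actuator is not automatically a backup for the first. With linear time-invariant state feedback, making it one costs exactly $N-1$ controller states, all unstable in a controller of least order. Independent homogeneous controllers cannot do it at any order. A static Lipschitz law can, but it must lack a directional derivative at the origin.

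Several questions remain. The lower bound of Theorem 1 also applies to strictly proper controllers with boundary sensors, but our design uses $N$ modal measurements, so the least order for boundary output feedback is not determined here. Theorem 3 is an existence result. It gives no estimate of the gains and does not cover a partial loss of actuator 1. Finally, our obstructions rest on scalar oscillation theory, and coupled systems such as those in [5] may behave differently.
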